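# The Zero Order Complexity of Gaussian Phase Retrieval and Blind Deconvolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kungurtsev and Rinaldi proposed a two point method for stochastic weakly convex optimization and tested it on phase retrieval and blind deconvolution. We determine how well any such method can do on these two problems, for unit signals in $\mathbb R^d$ and a fresh Gaussian measurement at each oracle call. For large $d$ and $e^{-d}\le\epsilon\le1/2$, reaching objective value $\epsilon$ with probability $0.9$ takes $\Theta(d^2\log(d/\epsilon))$ two point calls. The lower bound holds for all adaptive randomized methods. The last iterate of their algorithm attains it, given a random start and suitable stepsizes. For uniform sampling from a data set of at least $d$ measurements, we show that constant correlation with the signal still requires $\Omega(d^2)$ two point calls.

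## 1 Introduction

We consider two stochastic weakly convex problems, written together as

$$\min_{z}\ f(z):=\mathbb E_\xi F(z;\xi),\qquad F(z;\xi)=\big|\langle a_1,x_1\rangle\langle a_p,x_p\rangle-\langle a_1,\theta_1\rangle\langle a_p,\theta_p\rangle\big|,\tag{1}$$

with the following conventions.

1. The variable is $z=(x_1,\dots,x_p)\in(\mathbb R^d)^p$. The case $p=1$ is phase retrieval and the case $p=2$ is blind deconvolution.
2. The signal $\theta=(\theta_1,\dots,\theta_p)$ is an unknown point of $\mathcal M=(\mathbb S^{d-1})^p$.
3. The sample $\xi=(a_1,\dots,a_p)$ consists of independent $\mathcal N(0,I_d)$ vectors and is not observed.
4. In one call, a *$k$ point method* chooses $k$ points and then receives the values of $F(\cdot;\xi)$ at them, for one fresh sample $\xi$. The points and the final output may depend on all earlier answers and on internal randomness.

Kungurtsev and Rinaldi [1] inserted the two point estimate of [2] into the proximal stochastic subgradient method of [3]. They obtained a rate of order $T^{-1/2}$ for the squared gradient of a Moreau envelope, with a larger constant than in the subgradient case. Their experiments track the objective value on finite sum versions of (1). In these experiments the derivative free method keeps pace with subgradient methods in small dimension and falls behind in the largest one.

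We ask how much the rate can be improved on these problems, and whether a better algorithm could avoid the slowdown. The origin is stationary for (1), so we mainly measure the objective value, as those experiments do. We prove three results.

* **A lower bound.** Let $d\ge8$, $k\le d/2$ and $\epsilon\le1/2$, and let $\theta$ be uniform. The output $\hat z$ of any $k$ point method after $T$ calls satisfies
$$\mathbb P\big(f(\hat z)\le\epsilon\big)\le\frac{112\,k\epsilon^2}{d}\exp\Big(\frac{CkT}{d^2}\Big).\tag{2}$$
A similar bound holds for Moreau stationarity when phase retrieval is constrained to a small ball containing the signal.
* **A matching upper bound.** For large $d$ and $e^{-d}\le\epsilon\le1/2$, the iteration of [1] reaches $f\le\epsilon$ with probability $0.9$ in $O(d^2\log(d/\epsilon))$ calls. It uses a random start and a stepsize that is first constant and then decays geometrically.
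* **Finite data sets.** Suppose samples are drawn uniformly from $m\ge d$ stored measurements. Then two point methods need $\Omega(d^2)$ calls to reach constant correlation with the signal. For phase retrieval with $m=3d$, the ratio used in [1], this order is exact.

Subsequent work on zero order weakly convex optimization includes [4]. Worst case lower bounds of order $d/\epsilon^2$ for convex problems [2] and $d/\epsilon^4$ for smooth nonconvex ones [5] use specially constructed instances and do not apply to (1).

The closest oracle model is that of Schmidt-Hieber and Koolen [6], who query each sample of a Gaussian linear regression twice. Their lower bound has order $\sigma^2d^2/T$ for large $T$, so it vanishes when the noise level $\sigma$ is zero. A bound of order $d^2/T$ is also known for noisy eigenvector estimation from two measurements per sample [7]. In bandit phase retrieval, where the learner chooses the measurement vector, the cost of constant correlation is $d^2$ up to logarithmic factors [8, 9]. Problem (1) has no additive noise and permits linear convergence. Our bound identifies both the best linear rate and the initial delay of order $d^2\log d$, up to constants. We know of no earlier lower bound for (1) with this oracle.

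The proof follows the Fisher information of the posterior, in the tradition of the van Trees inequality [10]. Rajaraman and Han [11] combine posterior Fisher information with a Sobolev inequality to obtain lower bounds for convex bandits, and this is the closest technique we know. Here a Hardy inequality on the sphere closes a linear recursion, which yields both logarithms at once. Geometric growth of correlation also underlies the $\log d$ lower bound for eigenvector computation in [12].

For the upper bound, the local phase adapts the geometric step decay of [13]. Global convergence of a first order online method, for a different phase retrieval loss, was proved in [14]. Our global phase rests on one Lyapunov inequality valid for both problems.

Section 2 collects properties of $f$ and of the two point estimate. Section 3 proves the lower bound and Section 4 the upper bound. Section 5 treats finite data sets, and Section 6 concludes.

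## 2 Population Losses and the Two Point Estimate

Throughout, $c$ and $C$ are positive universal constants that may change between lines. We write $\angle(x,y)\in[0,\pi/2]$ for the angle between two lines, with value $\pi/2$ if $x=0$.

The solution set $\mathcal S$ is $\{\pm\theta\}$ for $p=1$ and $\{(t\theta_1,\theta_2/t):t\ne0\}$ for $p=2$. Put

$$\delta(z)=\operatorname{dist}(z,\mathcal S),\quad b(z)=\|x_1\|^2-\|x_p\|^2,\quad q_j=\langle x_j,\theta_j\rangle,\quad s_j=\|x_j-q_j\theta_j\|.$$

We can write $F(z;\xi)=|z^TQz-\theta^TQ\theta|$, where the random symmetric matrix $Q$ satisfies

$$\mathbb E|v^TQw|\le\|v\|\|w\|,\qquad\|v^TQw\|_{L^{24}}\le C\|v\|\|w\|.\tag{3}$$

The population losses were studied in [15, 16]. We derive the expressions we need.

For $p=1$, let $D=\|z\|^2-1$ and $\omega=\arctan(D/(2s_1))$. The Gaussians $\langle a_1,z\mp\theta\rangle$ have covariance $D$, and the product of their variances is $D^2+4s_1^2$. The classical formula for the mean absolute product of two Gaussians gives, for $s_1>0$,

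$$f(z)=\tfrac2\pi(2s_1+D\omega)=\tfrac2\pi\|z-\theta\|\|z+\theta\|(\cos\omega+\omega\sin\omega)\ge\tfrac2\pi\|z-\theta\|\|z+\theta\|.\tag{4}$$

The inequality extends to all $z$ by continuity.

For $p=2$, let $\sigma_1\ge\sigma_2$ be the two largest singular values of $M=x_1x_2^T-\theta_1\theta_2^T$. Then

$$A:=\sigma_1^2+\sigma_2^2=\|x_1\|^2\|x_2\|^2-2q_1q_2+1,\qquad B:=\sigma_1\sigma_2=s_1s_2.$$

Since $f=\sqrt{2/\pi}\,\mathbb E\|Ma_2\|$, polar coordinates give

$$\begin{aligned}f(z)&=\frac1{2\pi}\int_0^{2\pi}\sqrt{\sigma_1^2\cos^2t+\sigma_2^2\sin^2t}\,dt\\&=\frac1{4\pi}\int_0^{2\pi}\Big(A+\sqrt{A^2\sin^22t+4B^2\cos^22t}\Big)^{1/2}dt=:H(A,B).\end{aligned}\tag{5}$$

To check the second equality, add the integrands at $t$ and $t+\pi/2$ and square the sum. In particular, $\frac2\pi\sigma_1\le f\le\sqrt A$.

**Lemma 1.** *For both problems the following hold.*

*(a) $|f(z)-f(z')|\le\|z-z'\|\|z+z'\|$, and $f+\|\cdot\|^2$ is convex.*

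*(b) $f(z)\ge\frac2\pi\sin\angle(x_1,\theta_1)$.*

*(c) $f(z)\ge\delta(z)/30$ if $\|z\|\le6$.*

*(d) $f(z)\ge6$ if $\|z\|\ge5$ and $|b(z)|\le1$.*

*Proof.* The first claim of (a) follows from (3). If $\varsigma$ is the sign of $z^TQz-\theta^TQ\theta$, then
$$F(z+h;\xi)\ge F(z;\xi)+2\varsigma z^TQh-|h^TQh|.$$
Taking expectations gives a supporting affine function for $f+\|\cdot\|^2$ at every point.

For $p=1$, (b) and (c) follow from (4), because $\max_\pm\|z\pm\theta\|\ge1$. For $p=2$, each of
$$\|q_2x_1-\theta_1\|,\qquad\|q_1x_2-\theta_2\|,\qquad|q_1q_2-1|$$
is at most $\sigma_1$. The first bound gives (b). If $\|z\|\le6$ and $\sigma_1\le1/2$, then $|q_j|\ge1/12$, so $z$ is within $12\sqrt2\sigma_1$ of $(\theta_1/q_2,q_2\theta_2)\in\mathcal S$. If instead $\sigma_1>1/2$, then $\delta(z)\le6+\sqrt2\le15\sigma_1$. This proves (c).

Finally, $f(z)\ge\frac2\pi\|x_1\|\|x_p\|-1\ge(\|z\|^2-|b(z)|)/\pi-1$, which gives (d). ∎

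The next lemma is the source of global convergence.

**Lemma 2.** *There is a measurable function $\lambda$ with $|\lambda|\le2$ such that, whenever $s_1s_p>0$, $f$ is differentiable at $z$ and*

$$\tfrac1p\langle\nabla f,z\rangle-\lambda\ge\tfrac12f,\qquad f\,|\langle\nabla f-\lambda z,\theta\rangle|\le2\|z\||b|,\qquad\langle\nabla f,\nabla b\rangle=0.$$

*Proof.* Let $p=1$, so that $b=0$. By (4), $f$ is homogeneous of degree one in $(D,s_1)$, with partial derivatives
$$f_D=\tfrac2\pi(\omega+\sin\omega\cos\omega),\qquad f_s=\tfrac4\pi\cos^2\omega.$$
Take $\lambda=2f_D\in[-2,2]$. Since $\nabla s_1\perp\theta$, we have $\langle\nabla f,\theta\rangle=\lambda\langle z,\theta\rangle$. Moreover,
$$\langle\nabla f,z\rangle-\lambda=2Df_D+s_1f_s\ge f,$$
by Euler's identity and $Df_D\ge0$.

Let $p=2$. By (5), $H$ is smooth on $(0,\infty)^2$, increasing in each argument, and homogeneous of degree $1/2$. Thus $AH_A+BH_B=f/2$ and $0\le2H_A\le f/A$.

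Put $P=\|x_1\|\|x_2\|$ and $\lambda=2H_A(P-1)$. Both $(P-1)^2$ and $f^2$ are at most $A$, so $|\lambda|\le1$. The chain rule gives

$$\begin{aligned}\tfrac12\langle\nabla f,z\rangle-\lambda&=H_A\big(A+(P-1)^2\big)+BH_B\ge f/2,\\ \langle\nabla f-\lambda z,\theta\rangle&=2H_A\big[(\|x_2\|^2-P)q_1+(\|x_1\|^2-P)q_2\big].\end{aligned}$$

The second claim follows from $2H_Af\le1$ and $|\|x_j\|^2-P|\le|b|$. For the third, differentiate $f(tx_1,x_2/t)=f(x_1,x_2)$ at $t=1$. ∎

Thus, along gradient flow with $b=0$, the function $\|z\|^2/(2p)-\log|\langle z,\theta\rangle|$ decreases at rate at least $f/2$. At a random start its value is about $\frac12\log d$.

We now recall the iteration of [1], with zero regularizer. We keep its smoothing radii, and we use the last iterate in place of a randomly selected one.

> **Algorithm 1 (two point method).** Given $z_0$ and stepsizes $\alpha_t$, for $t=0,1,\dots$:
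>
> 1. Draw a sample $\xi$ and independent $Z_1,Z_2\sim\mathcal N(0,I_{pd})$.
> 2. With $u_1=\alpha_t^2$ and $u_2=\alpha_t^3$, compute
> $$g_t=\frac{F(z_t+u_1Z_1+u_2Z_2;\xi)-F(z_t+u_1Z_1;\xi)}{u_2}\,Z_2.$$
> 3. Set $z_{t+1}=z_t-\alpha_tg_t$.

Let $\mathbb E_t$ denote expectation given $z_0,\dots,z_t$. Put $\bar g_t=\mathbb E_tg_t$, and let $\bar z_t$ be a nearest point to $z_t$ in $\mathcal S$.

**Lemma 3.** *Suppose $\|z_t\|\le6$ and $\alpha_t\le d^{-2}$. Conditionally on the past, for every fixed $v$,*

$$\|\langle g_t,v\rangle\|_{L^{12}}\le C\sqrt d\|v\|,\qquad\big\|\|g_t\|\big\|_{L^{12}}\le Cd,\qquad\mathbb E_t|b(g_t)|\le Cd^{3/2}.\tag{6}$$

*There is also $\lambda_t\in[-2,2]$, determined by the past, such that*

$$\tfrac1p\langle\bar g_t,z_t\rangle-\lambda_t\ge\tfrac12f(z_t)-C\alpha_t,\tag{7}$$

$$f(z_t)\,|\langle\bar g_t-\lambda_tz_t,\theta\rangle|\le C(|b(z_t)|+\alpha_t),\qquad|\langle\bar g_t,\nabla b(z_t)\rangle|\le C\alpha_t,\tag{8}$$

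$$\langle\bar g_t,z_t-\bar z_t\rangle\ge f(z_t)-\delta(z_t)^2-C\alpha_t.\tag{9}$$

*Proof.* Write $g_t=\Delta Z_2$. Then
$$|\Delta|\le|Z_2^TQ(2z_t+2u_1Z_1+u_2Z_2)|,$$
so (3) gives $\|\Delta\|_{L^{24}}\le C\sqrt d$. Hölder's inequality and $\mathbb E\,b(Z_2)^2\le4d$ yield (6).

Let $\tilde z=z_t+u_1Z_1+u_2Z_2$. Gaussian integration by parts in $Z_2$ gives $\bar g_t=\mathbb E_t\nabla f(\tilde z)$. Set $\lambda_t=\mathbb E_t\lambda(\tilde z)$. Almost surely, Lemma 2 applies at $\tilde z$, and Lemma 1(a) gives
$$\|\nabla f(\tilde z)\|\le2\|\tilde z\|,\qquad\langle\nabla f(\tilde z),\tilde z-\bar z_t\rangle\ge f(\tilde z)-\|\tilde z-\bar z_t\|^2.$$
In the last inequality and in Lemma 2, replace $\tilde z$ by $z_t$ everywhere except inside $\nabla f$ and $\lambda$. The error is at most $C(1+\|\tilde z\|)^2\|\tilde z-z_t\|$, whose mean is at most $C\alpha_t^2\sqrt d\le C\alpha_t$. Taking expectations proves (7)–(9). ∎

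## 3 Lower Bound for Derivative Free Methods

In this section $d\ge8$ and $1\le k\le d/2$. Integrals over $\mathcal M$ use the uniform probability measure, and gradients in $\theta$ are tangential. For a density $\rho$ with $\sqrt\rho\in H^1(\mathcal M)$, its Fisher information is

$$J(\rho)=4\int\|\nabla\sqrt\rho\|^2=\int_{\rho>0}\|\nabla\log\rho\|^2\rho.$$

For subspaces $V=(V_1,\dots,V_p)$ of $\mathbb R^d$, put

$$\kappa_j=\frac{\|P_{V_j}\theta_j\|^2}{\|P_{V_j}^\perp\theta_j\|^2},\qquad\kappa_V(\theta)=\sum_j\kappa_j.$$

We show that Fisher information limits how large a method can make $\kappa_V$, and that $\kappa_V$ limits the information in the next call. The first step is a Hardy inequality, proved by the usual vector field argument.

**Lemma 4.** *If $\sqrt\rho\in H^1(\mathcal M)$ and each $V_j$ has dimension at most $k$, then*

$$\int\kappa_V\,\rho\le\frac{16k}d+\frac{16}{d^2}J(\rho).$$

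*Proof.* Enlarge each $V_j$ to dimension $k$, and put $N=d-k-2\ge d/4$. On the $j$th sphere let $X=\nabla\log\|P_{V_j}^\perp\theta_j\|$. Computing with the homogeneous extension $\log\|P_{V_j}^\perp x\|-\log\|x\|$ gives

$$\|X\|^2=\kappa_j,\qquad\operatorname{div}X=N(1+\kappa_j)-(d-2)=N\kappa_j-k.$$

The singular set has codimension $d-k\ge4$. Hence $\kappa_j$ is integrable and integration by parts has no boundary term. For smooth $\psi$,

$$\int(N\kappa_j-k)\psi^2=-2\int\psi\langle\nabla_j\psi,X\rangle\le\frac N2\int\kappa_j\psi^2+\frac2N\int\|\nabla_j\psi\|^2.$$

Rearranging,
$$\int\kappa_j\psi^2\le\frac{2k}N\int\psi^2+\frac4{N^2}\int\|\nabla_j\psi\|^2.$$
This extends to $H^1$ by density and Fatou's lemma. Take $\psi=\sqrt\rho$ and sum over $j$. ∎

We next strengthen the oracle. Choose $k$ dimensional subspaces $V_j$ containing the $j$th blocks of the query points. The stronger oracle reveals each $y_j=P_{V_j}a_j$. It also reveals the vector $\beta=(\langle a_j,\theta_j\rangle)_{j\le p}$, multiplied by a single independent random sign. This observation determines all the requested values.

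**Lemma 5.** *If $\kappa_V(\theta)<\infty$, the density $L$ of the stronger observation satisfies*

$$\mathbb E_\theta\nabla\log L=0,\qquad\mathbb E_\theta\|\nabla\log L\|^2\le Ck\,\kappa_V(\theta).$$

*Proof.* Let $w_j=P_{V_j}\theta_j$ and $v_j=1-\|w_j\|^2=1/(1+\kappa_j)$. Then
$$\beta_j=\langle y_j,w_j\rangle+\sqrt{v_j}\,\zeta_j,$$
where the $\zeta_j$ are independent standard normals, independent of $y$. If the sign were known, the $j$th block $S_j$ of the score would be the projection onto $\theta_j^\perp$ of

$$\frac{\zeta_jy_j}{\sqrt{v_j}}+\frac{(1-\zeta_j^2)w_j}{v_j}=\frac{\beta_jy_j}{v_j}-\frac{\langle y_j,w_j\rangle y_j}{v_j}+\frac{(1-\zeta_j^2)w_j}{v_j}.\tag{10}$$

It has mean zero. The projection of $w_j$ has squared norm $v_j\|w_j\|^2$, so the left side gives
$$\mathbb E\|S_j\|^2\le(k+2)(1+\kappa_j).$$
The actual score is the conditional expectation of $(S_j)_j$ given the observation. It therefore has mean zero, and Jensen's inequality proves the bound when $\kappa_V\ge1$.

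Suppose $\kappa_V<1$. Then $v_j\ge1/2$ and $\|w_j\|^2\le\kappa_V$. The last two terms on the right of (10) have $L^2$ norm at most $C\sqrt{k\kappa_V}$.

For the first term, the densities of $(y,\beta)$ and $(y,-\beta)$ have ratio $e^{2\Lambda}$, where
$$\Lambda=\sum_i\beta_i\langle y_i,w_i\rangle/v_i.$$
The conditional expectation of $\beta_jy_j$ is thus $\beta_jy_j\tanh\Lambda$. Since $|\tanh\Lambda|\le|\Lambda|$ and $\|\Lambda\|_{L^6}\le C\sqrt{\kappa_V}$, Hölder's inequality bounds its $L^2$ norm by $C\sqrt{k\kappa_V}$ as well. ∎

The two estimates combine into a recursion.

**Lemma 6.** *Let $\theta$ have a density $\rho_0$ with Lipschitz square root. The output $\hat z=(\hat x_1,\dots,\hat x_p)$ of any $k$ point method after $T$ calls satisfies*

$$\mathbb E\cot^2\angle(\hat x_1,\theta_1)\le16\Big(\frac kd+\frac{J(\rho_0)}{d^2}\Big)\exp\Big(\frac{CkT}{d^2}\Big).$$

*Proof.* Condition on the internal randomness of the method. After $t$ calls to the stronger oracle, the posterior density is $\rho_t\propto\rho_0L_1\cdots L_t$. Put
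$$J_t=\mathbb E\|\nabla\log\rho_t(\theta)\|^2,\qquad h_t=\frac{16k}d+\frac{16J_t}{d^2}.$$
Assume inductively that $J_t<\infty$.

The function $\sqrt{\rho_t}$ is locally Lipschitz outside the finitely many sets $\{\theta_j\in V_j\}$ associated with past calls. These have codimension at least four, so almost every coordinate line in a chart avoids them. The gradient of $\sqrt{\rho_t}$ is almost surely square integrable, because $J_t<\infty$. Hence $\sqrt{\rho_t}\in H^1$ almost surely, and $J_t=\mathbb EJ(\rho_t)$.

Applying Lemma 4 to the posterior gives

$$\mathbb E\,\kappa_V(\theta)\le h_t\tag{11}$$

for any subspaces of dimension at most $k$ determined by the first $t$ observations. This includes the subspaces of the next call.

By Lemma 5, the next score has mean zero given $\theta$ and the past. It is therefore orthogonal to $\nabla\log\rho_t(\theta)$, and

$$J_{t+1}\le J_t+Ckh_t,\qquad h_{t+1}\le\Big(1+\frac{Ck}{d^2}\Big)h_t.$$

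This completes the induction. Finally, use (11) at time $T$ with $V_1$ containing $\hat x_1$. ∎

We can now prove the lower bound.

**Theorem 1.** *Let $p\in\{1,2\}$, $d\ge8$, $1\le k\le d/2$ and $0<\epsilon\le1/2$. If $\theta$ is uniform on $\mathcal M$, every $k$ point method satisfies (2). In particular, reaching $f(\hat z)\le\epsilon$ with probability at least $1/2$ requires*

$$T\ge\frac{c\,d^2}k\log\frac d{224\,k\epsilon^2}.$$

*Proof.* By Lemma 1(b), $f(\hat z)\le\epsilon$ implies
$$\cot^2\angle(\hat x_1,\theta_1)\ge\frac4{\pi^2\epsilon^2}-1\ge\frac1{7\epsilon^2}.$$
Apply Markov's inequality and Lemma 6 with $J(\rho_0)=0$. ∎

The same recursion covers a composite problem with the Moreau envelope criterion.

**Corollary 1.** *Let $p=1$, $d\ge8$, $k\le d/2$ and $0<\epsilon\le0.4$. Let $\mathcal B$ be the closed ball of radius $1/4$ about a known unit vector $\bar x$. Let $\phi$ be $f$ plus the indicator of $\mathcal B$, and put*
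$$\phi_{1/4}(x)=\min_y\{\phi(y)+2\|y-x\|^2\}.$$
*Suppose a $k$ point method achieves $\|\nabla\phi_{1/4}(\hat z)\|\le\epsilon$ with probability at least $1/2$ for every unit $\theta\in\mathcal B$. Then $T\ge(cd^2/k)\log(c/\epsilon)$.*

*Proof.* Let $y$ be the proximal point of $\hat z$, and let $v=\nabla\phi_{1/4}(\hat z)=4(\hat z-y)\in\partial\phi(y)$. Since $\|y-\theta\|\le1/2$, Lemma 1(a) and (4) give

$$\|v\|\|y-\theta\|\ge f(y)-\|y-\theta\|^2\ge\big(\tfrac3\pi-\tfrac12\big)\|y-\theta\|.$$

Thus $\|v\|\le\epsilon$ forces $y=\theta$. In that case $\|\hat z-\theta\|\le\epsilon/4$, and so $\cot^2\angle(\hat z,\theta)\ge\epsilon^{-2}$.

Put $U=1-\langle\theta,\bar x\rangle$ and take $\sqrt{\rho_0}\propto(\frac1{32}-U)_+$, which is supported in $\mathcal B$. Under the uniform measure, $U$ has density proportional to $(u(2-u))^{(d-3)/2}$. Rescaling $u$ by $1-1/d$ shows that
$$\mathbb P\big(U\le\tfrac{1-1/d}{32}\big)\ge\tfrac12\,\mathbb P\big(U\le\tfrac1{32}\big).$$
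Hence $J(\rho_0)\le8(32d)^2$, and Lemma 6 finishes the proof. ∎

## 4 Convergence of the Two Point Algorithm

Fix any $\theta\in\mathcal M$, and draw $z_0$ uniformly from $\mathcal M$. With $\gamma=120^{-2}$, set

$$\alpha=\frac\eta{d^2},\qquad T_0=\Big\lceil\frac{\log d}{\gamma\alpha}\Big\rceil,\qquad r_t=(1-\eta\alpha)^{(t-T_0)_+},\qquad\alpha_t=\alpha r_t.\tag{12}$$

The constants $C$ below do not depend on $\eta$. We first fix a sufficiently small universal $\eta\in(0,1)$ and then take $d$ large. The notation $o(1)$ refers to $d\to\infty$. Lemma 1(c) now reads $f\ge4\sqrt\gamma\,\delta$.

We begin by bounding the iterates. Let
$$N_t=\sum_{j<t}\big(\|z_{j+1}\|^2-\mathbb E_j\|z_{j+1}\|^2\big),$$
and let $\tau_0$ be the first time at which $\|z_t\|>6$, $|b(z_t)|>1$ or $|N_t|>1$. For $t<\tau_0$, (6) and (7) give

$$\mathbb E_t\|z_{t+1}\|^2-\|z_t\|^2\le-2p\,\alpha_t\big(\lambda_t+\tfrac12f(z_t)-C\eta\big).\tag{13}$$

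**Lemma 7.** *We have $\mathbb P(\tau_0<\infty)=o(1)$ and, for all $t$,*
$$\mathbb E|b(z_{t\wedge\tau_0})|\le C\sqrt{\eta/d}\,(1+\alpha t).$$

*Proof.* Put $\Sigma_t=\sum_{j<t}\alpha_j^2$. We have $b(z_0)=0$ and
$$b(z_{t+1})=b(z_t)-\alpha_t\langle\nabla b(z_t),g_t\rangle+\alpha_t^2b(g_t).$$
Split $g_t$ into its conditional mean and a martingale difference. Then (6), (8) and Doob's inequality yield

$$\mathbb E\max_{j\le t}|b(z_{j\wedge\tau_0})|\le C\big(\sqrt{d\Sigma_t}+d^{3/2}\Sigma_t\big).$$

The second claim follows from $\Sigma_t\le\alpha^2t$.

By (6), the increments of $N_{t\wedge\tau_0}$ have variance at most $Cd\alpha_t^2$. Also $\Sigma_\infty=O(d^{-2}\log d)$. Therefore, with probability $1-o(1)$, both $|b(z_{t\wedge\tau_0})|$ and $|N_{t\wedge\tau_0}|$ are at most $1$ for all $t$.

On this event, a finite $\tau_0$ would require $\|z_{\tau_0}\|>6$. The right side of (13) is always at most $1$, and by Lemma 1(d) it is negative when $\|z_t\|\ge5$. Summing from the last time before $\tau_0$ with $\|z_t\|\le5$ gives $\|z_{\tau_0}\|^2\le25+1+2$, a contradiction. ∎

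Next we show that the constant stepsize phase reaches a neighborhood of $\mathcal S$.

**Lemma 8.** *With probability at least $1-C\eta^{1/4}-o(1)$, we have $\tau_0=\infty$ and $\delta(z_t)^2\le\gamma$ for some $t<T_0$.*

*Proof.* Let $\tau$ be the minimum of $T_0$, $\tau_0$ and the first time at which $\delta(z_t)^2\le\gamma$. For $t<\tau$ we have $f(z_t)\ge4\gamma$.

Define $\Pi_t=\prod_{j<t}(1-\alpha\lambda_j)$. If $t\le\tau$ and $t<\tau_0$, then

$$\log\Pi_t\ge-\alpha\sum_{j<t}\lambda_j-4\alpha^2t\ge\frac{\|z_t\|^2-p-N_t}{2p}+(2\gamma-C\eta)\alpha t\ge\gamma\alpha t-1,\tag{14}$$

where the middle inequality comes from summing (13).

The correlation $\nu_t=\langle z_t,\theta\rangle$ satisfies

$$\frac{\nu_\tau}{\Pi_\tau}-\nu_0=-\sum_{t<\tau}\frac\alpha{\Pi_{t+1}}\Big(\langle\bar g_t-\lambda_tz_t,\theta\rangle+\langle g_t-\bar g_t,\theta\rangle\Big).$$

The weight $1/\Pi_{t+1}$ is known at time $t$, and by (14) it is at most $Ce^{-\gamma\alpha t}$. We bound the first terms by (8) and Lemma 7. The second terms are martingale differences, which we bound by (6). This gives

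$$\mathbb E\Big|\frac{\nu_\tau}{\Pi_\tau}-\nu_0\Big|\le C\sqrt{\frac\eta d}\sum_{t\ge0}\alpha(1+\alpha t)e^{-\gamma\alpha t}+C\Big(d\alpha^2\sum_{t\ge0}e^{-2\gamma\alpha t}\Big)^{1/2}\le C\sqrt{\frac\eta d}.$$

The variable $\sqrt d\,\nu_0$ has density bounded by a universal constant. So, outside an event of probability $C\eta^{1/4}$,
$$|\nu_0|\ge2\eta^{1/4}d^{-1/2}\qquad\text{and}\qquad|\nu_\tau/\Pi_\tau-\nu_0|\le\eta^{1/4}d^{-1/2}.$$
If also $\tau_0=\infty$ and $\tau=T_0$, then (14) gives $|\nu_{T_0}|\ge\eta^{1/4}\sqrt d/e$. For large $d$ this contradicts $\|z_{T_0}\|\le6$. Lemma 7 completes the proof. ∎

It remains to follow the iterates as the stepsize decays.

**Theorem 2.** *There are universal constants $\eta$ and $d_0$ with the following property. Let $p\in\{1,2\}$, $d\ge d_0$ and $\theta\in\mathcal M$. Run Algorithm 1 from a uniform $z_0\in\mathcal M$ with stepsizes (12). With probability at least $0.9$,*

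$$f(z_t)\le\exp\Big(-\frac{\eta^2(t-T_0)}{d^2}\Big)\qquad\text{for all }T_0\le t\le d^4.$$

*Proof.* Let $W_t=\delta(z_t)^2/r_t^2$. Call $t$ *active* if $t<\tau_0$ and $W_t\le4\gamma$. For active $t$, put $\varrho_t=r_t^2/r_{t+1}^2\in[1,1+3\eta\alpha]$ and

$$X_t=\frac{\|z_{t+1}-\bar z_t\|^2}{r_{t+1}^2}-W_t=(\varrho_t-1)W_t-2\varrho_t\alpha\Big\langle g_t,\frac{z_t-\bar z_t}{r_t}\Big\rangle+\varrho_t\alpha^2\|g_t\|^2.$$

Set $X_t=0$ at other times. At an active time, $W_{t+1}\le W_t+X_t$ and $f(z_t)-\delta(z_t)^2\ge2\sqrt\gamma\,\delta(z_t)$. By (6) and (9),

$$\mathbb E_tX_t\le\alpha\big(C\eta-4\sqrt{\gamma W_t}\big),\qquad\|X_t\|_{L^6}\le C\alpha\sqrt d.$$

For small $\eta$, this drift is at most $\alpha\gamma$. It is at most $-\alpha\gamma$ if also $W_t\ge\gamma$.

Let $Y_t=\sum_{j<t}(X_j-\mathbb E_jX_j)$. Cover $[0,d^4]$ by at most $d^2+1$ consecutive intervals of length $\lceil1/\alpha\rceil$. By the Burkholder–Davis–Gundy and Minkowski inequalities, the oscillation of $Y$ on each interval has sixth moment at most $C(\alpha d)^3\le Cd^{-3}$. Hence, with probability $1-O(1/d)$, all these oscillations are at most $\gamma/2$. In that case

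$$Y_t-Y_s\le\gamma+\tfrac12\gamma\alpha(t-s)\qquad(0\le s\le t\le d^4).\tag{15}$$

Assume (15) and the event of Lemma 8. Then $W_{t_1}\le\gamma$ for some $t_1<T_0$. Suppose there is a first time $t\in(t_1,d^4]$ with $W_t>4\gamma$, and let $s$ be the last earlier time with $W_s\le\gamma$. All of $s,\dots,t-1$ are active, so

$$W_t\le\gamma+\alpha\gamma-\alpha\gamma(t-s-1)+\gamma+\tfrac12\gamma\alpha(t-s)\le4\gamma,$$

a contradiction.

Therefore $\delta(z_t)\le r_t/60$ on $[T_0,d^4]$, and Lemma 1(a) gives $f(z_t)\le13\,\delta(z_t)\le r_t$. The total failure probability is $C\eta^{1/4}+o(1)$, which is below $0.1$ for small $\eta$ and large $d$. ∎

**Corollary 2.** *Let $d$ be sufficiently large and $e^{-d}\le\epsilon\le1/2$. For either problem in (1), the least number of calls with which a two point method reaches $f\le\epsilon$, with probability at least $0.9$ for every $\theta$, is $\Theta(d^2\log(d/\epsilon))$. Algorithm 1 attains this order.*

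*Proof.* Use Theorem 1 with $k=2$, and Theorem 2 with $t=T_0+\lceil\eta^{-2}d^2\log(1/\epsilon)\rceil\le d^4$. ∎

## 5 Finite Data Sets

The experiments of [1] use a fixed set of $m=3d$ measurements. A method can then accumulate knowledge about each measurement vector, so Theorem 1 does not apply. We show that the quadratic cost remains.

Let $\xi_1,\dots,\xi_m$ be independent Gaussian samples, hidden from the method. Each call now uses $\xi_i$ for an independent uniform index $i$. The method may be told the whole index sequence in advance.

**Theorem 3.** *Let $p\in\{1,2\}$, $m\ge d\ge8$ and $k\ge1$, and let $\theta$ be uniform. After $T$ calls in this model, the output of every $k$ point method satisfies*

$$\mathbb E\cos^2\angle(\hat x_1,\theta_1)\le Ck\Big(\frac T{d^2}+\frac{\log d}d\Big).$$

*Proof.* We may assume $1\le T\le d^2$. Condition on the index sequence and on the method's randomness. Let $K_i$ be the number of evaluations of sample $i$, and let $K=\max_iK_i$. We first prove the conditional bound

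$$\mathbb E\cos^2\angle(\hat x_1,\theta_1)\le C\Big(\frac Kd+\frac{kT}{d^2}\Big).\tag{16}$$

This is trivial for $K>d/2$, so assume $K\le d/2$.

*A stronger oracle.* For $p=2$, reveal $\theta_2$ and the second block of every sample. From now on write $\theta$ for $\theta_1$, and $a_i$ for the first block of $\xi_i$. Reveal all $\beta_i=\langle a_i,\theta\rangle$ as well. Their joint law does not depend on $\theta$.

An evaluation of sample $i$ can now be simulated by revealing $y=\langle a_i,v\rangle$. Here $v$ is a unit vector orthogonal to the span $V_i$ of the earlier directions for that sample. Put
$$s^2=\|P_{V_i}^\perp\theta\|^2,\qquad w=\langle v,\theta\rangle,\qquad R=\beta_i-\langle P_{V_i}a_i,\theta\rangle.$$
By Gaussian conditioning, given $\theta$ and the past,

$$y\sim\mathcal N\big(Rw/s^2,\ 1-w^2/s^2\big).\tag{17}$$

*A stopping rule.* Fix a smooth $\chi:[0,1]\to[0,\pi/2]$ that equals $0$ on $[0,1/4]$ and $\pi/2$ on $[1/2,1]$. Before each evaluation is answered, stop the experiment with probability
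$$\sin^2\chi\big(\|P_{V_i+\mathbb Rv}\theta\|^2\big).$$
Include these decisions in the transcript. Each has Fisher information at most $16\sup|\chi'|^2\le C$.

Every answered evaluation has $s^2-w^2\ge1/2$. Consequently, the square root of the likelihood of any transcript is smooth on the sphere. Differentiating the mean and variance in (17) shows that an answer has conditional Fisher information at most

$$C\big(1+R^2+w^2\|P_{V_i}a_i\|^2\big).\tag{18}$$

*Total information.* Fix $i$. Over its answered evaluations, $\sum w^2\le1$. Each answer changes $(R,s^2)$ to $(R-wy,\ s^2-w^2)$. By (17), $R/s^2$ is a martingale that starts at $\beta_i$ and has conditional increment variance at most $4w^2$. Doob's inequality gives $\mathbb E\max R^2\le20$.

Using (17) again, the final value of $\|P_{V_i}a_i\|^2=\sum y^2$ has mean at most $K_i+80$. The sum of (18) over the evaluations of sample $i$ therefore has mean at most $CK_i$. Successive scores are orthogonal, so the final posterior has expected Fisher information at most $CkT$.

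*From information to correlation.* If the experiment stops, let $V$ be the subspace $V_i+\mathbb Rv$ at which it stops. Then $\|P_V\theta\|^2\ge1/4$. Otherwise let $V$ be a line containing the output. Coupling with the unstopped experiment, we have in both cases
$$\cos^2\angle(\hat x_1,\theta)\le4\kappa_V(\theta).$$
Lemma 4, applied to the posterior with $K$ in place of $k$, gives (16).

Finally, each $K_i/k$ is binomial with parameters $T$ and $1/m$. Thus
$$\mathbb Ee^{K/k}\le1+m(e^{2T/m}-1)\le3Te^{2T/m}.$$
Jensen's inequality gives $\mathbb EK\le k(2T/m+\log3T)$. Averaging (16) proves the theorem. ∎

For phase retrieval with $m=3d$, the order $d^2$ is attained if computation is unrestricted. Recall that the absolute values of $2d-1$ generic linear measurements determine every real vector up to sign [17].

Make $12d^2$ calls, each at $0$ and at an independent Gaussian point $x$. The first value is $\beta_i^2$. If the variance of $x$ is large enough, then with high probability the second value exceeds the first in every call, and their sum is $\langle a_i,x\rangle^2$. By a Chernoff bound, every index occurs at least $2d$ times with probability $1-o(1)$. The answers then determine every $\pm a_i$, and hence $\pm\theta$.

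By comparison, one value and one subgradient of a phase retrieval sample at a generic point reveal $\pm a_i$ and $\beta_i^2$. With that oracle, $2d-1$ distinct samples, each queried once, determine $\pm\theta$ exactly.

## 6 Conclusion

With fresh Gaussian samples, the two point iteration of Kungurtsev and Rinaldi solves both of their test problems at a linear rate after $O(d^2\log d)$ calls. For large $d$ and $e^{-d}\le\epsilon\le1/2$, no two point method improves its total cost by more than a constant factor. A quadratic cost in the dimension also persists under uniform sampling from a finite data set.

Our constants are not optimized, so the results give no numerical prediction in the small dimensions tested in [1]. We have not analyzed Algorithm 1 itself on a data set of size $3d$, and Theorem 3 does not cover methods that choose sample indices adaptively.
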